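# Low-Rank Toeplitz Covariance Estimation from Õ(√k) Entries per Sample via Random Arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse arrays estimate a $d\times d$ Toeplitz covariance matrix from a few fixed entries of each sample. When the matrix has rank $k$, about $\sqrt k$ entries are known to suffice if its frequencies are well separated or lie on the Fourier grid. Eldar, Li, Musco and Musco (SODA 2020) asked whether such assumptions can be removed, and how the number of entries trades off against the number of samples. This paper answers both questions up to logarithmic factors. For every budget $s\ge\sqrt k\,\mathrm{polylog}(d/\varepsilon)$, a polynomial-time estimator reads the same $s$ entries of $\tilde O((1+k^2/s^2)/\varepsilon^2)$ samples and attains relative spectral error $\varepsilon$. No method can use substantially fewer samples, even if it chooses entries adaptively, and no fixed array with fewer than $\sqrt{k/3}$ entries can succeed. For matrices that are only close to low rank, we determine the optimal form of the approximation error. The upper bounds need only bounded kurtosis and hold for arrays of any fixed dimension.

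## 1 INTRODUCTION

We study covariance estimation for a stationary signal that is observed at few positions. Let $x_1,\dots,x_n\in\mathbb R^d$ be independent samples from $\mathcal N(0,T)$, where $T$ is Toeplitz and has rank $k$ or is close to such a matrix. We choose a set $S\subseteq[d]$, called the *array*, and see only the entries of each sample that lie in $S$. The task is to output $\hat T$ with

$$\|\hat T-T\|\le\varepsilon\|T\| \tag{1}$$

in the spectral norm. There are two costs: the number of entries $s=|S|$ and the number of samples $n$. In direction-of-arrival estimation, spectrum sensing and radar imaging, these are the number of sensors and the acquisition time (Moffet, 1968; Eldar et al., 2020).

An array of size $s$ measures the covariance at up to about $s^2$ lags. Moreover, a positive semidefinite (PSD) Toeplitz matrix of rank $k<d$ is a combination of $k$ frequencies and is determined by its first $k+1$ lags. Thus $O(\sqrt k)$ entries identify $T$ in the limit of infinitely many samples.

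However, this identification is very unstable when frequencies are close together. Finite-sample results with about $\sqrt k$ entries have required separated frequencies (Qiao and Pal, 2017) or a circulant matrix (Lawrence et al., 2020). For general nearly low-rank $T$, the bound of Eldar et al. (2020) is $\tilde O(k^2)$ entries. In their Section 2.5, they ask whether the $\sqrt k$ bound holds without further assumptions. They also ask for the tradeoff between $s$ and $n$, and for the optimal error when $T$ is not exactly low rank.

We answer these three questions up to logarithmic factors, using a method that we call random-array Toeplitz estimation (RATE). The method never estimates the frequencies of $T$, so their spacing plays no role. Our contributions are the following.

- We prove that for every PSD Toeplitz $T$ and every $s\ge\sqrt k\,\mathrm{polylog}(d/\varepsilon)$, RATE achieves
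$$\|\hat T-T\|\le\frac\varepsilon2\|T\|+\tilde O\left(\frac{\|T-[T]_k\|_F}{s}+\frac{\|T\|+\operatorname{tr}(T)/s}{\sqrt n}\right),$$
where $[T]_k$ is a best rank-$k$ approximation. The bound extends to planar and higher-dimensional arrays and to heavy-tailed data.
- We prove matching lower bounds. For rank $k$, the smallest usable array has size $\tilde\Theta(\sqrt k)$. Above that size, the sample complexity is $\tilde\Theta((1+k^2/s^2)/\varepsilon^2)$.
- We show that the term $\|T-[T]_k\|_F/s$ is necessary. We also show that an array of size strictly $O(\sqrt k)$ requires a number of samples polynomial in $d$.

## 2 RELATED WORK

Sparse rulers, which are sets whose differences cover every lag, go back to Moffet (1968) in array design. For general Toeplitz matrices, Eldar et al. (2020) show that a ruler of size $d^\alpha$, with $\alpha\in[1/2,1]$, succeeds with $\tilde O(d^{2-2\alpha}/\varepsilon^2)$ samples. Their lower bound is $\Omega(d^{3-4\alpha}/\varepsilon^2)$. Our Theorem 2 with $k=d$ closes this gap. Table 1 lists the known results for low rank.

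**Table 1: Estimating a Toeplitz covariance matrix of rank $k$.**

| Method | Entries $s$ | Samples $n$ | Remarks |
|---|---|---|---|
| Qiao and Pal (2017) | $O(\sqrt k)$ | $\mathrm{poly}(d,1/\varepsilon)$ | separated frequencies |
| Lawrence et al. (2020) | $\tilde O(\sqrt k)$ | $\tilde O(k/\varepsilon^2)$ | circulant $T$, Frobenius error |
| Eldar et al. (2020), Prony's method | $2k$ | $\tilde O(1/\varepsilon^2)$ | exact rank only |
| Eldar et al. (2020) | $\tilde O(k^2)$ | $\tilde O(k+1/\varepsilon^2)$ | exponential time |
| Musco and Sheth (2024) | $\mathrm{poly}(k,\log(d/\varepsilon))$ | $\tilde O(k^4/\varepsilon^2)$ | sublinear time, Frobenius error |
| This paper | any $s\ge\sqrt k\,\mathrm{polylog}(d/\varepsilon)$ | $\tilde\Theta((1+k^2/s^2)/\varepsilon^2)$ | polynomial time |

A related line of work recovers Fourier-sparse signals without a frequency gap (Chen et al., 2016; Cai et al., 2026; Zhang, 2026), or approximates a Toeplitz matrix from queries to its entries (Kapralov et al., 2023). Reconstructing an individual sample takes at least $k$ entries, so that route cannot reach $\sqrt k$.

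Our algorithm combines several known ideas. Alternating rank truncation with diagonal averaging is due to Cadzow (1988). Adding a residual correction gives singular value projection (Jain et al., 2010), whose Hankel version was analyzed under incoherence by Cai et al. (2019). We use fresh measurements in each round, as in Gross (2011). Halving an $\ell_\infty$ error by coordinatewise medians comes from sparse Fourier algorithms (Indyk and Kapralov, 2014; Nakos et al., 2019). Eldar et al. (2020) already place extra sensors near the ends of the array. What we add is a decomposition of a Toeplitz symbol into a few bilinear forms, each of which can be estimated accurately from a small random submatrix. This removes the need for separation or incoherence.

## 3 NOTATIONS AND PRELIMINARIES

### 3.1 Notations

We work on the grid $\mathcal G=[d]^q$, where $d\ge2$ and $q\ge1$. The problem of Section 1 is the case $q=1$. Unless stated otherwise, matrices are real and indexed by $\mathcal G$. The notation $\tilde O$ hides powers of $\log(d/\varepsilon)$ for fixed $q$. Table 2 lists the other symbols.

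**Table 2: Notation.**

| Symbol | Meaning |
|---|---|
| $\Vert A\Vert$, $\Vert A\Vert_F$ | spectral and Frobenius norms |
| $\lambda_j(T)$ | $j$-th largest eigenvalue, taken as $0$ for $j>d^q$ |
| $[A]_k$ | truncation of a symmetric $A$ to its $k$ eigenvalues of largest modulus |
| $e_a$, $\mathbf 1_I$ | standard basis vector and indicator vector of $I$ |
| $\omega(\tau)$ | number of pairs $(a,b)\in\mathcal G^2$ with $a-b=\tau$ |
| $\Theta$ | the frequency grid $\{\pi j/d:0\le j<2d\}^q$ |
| $\Lambda$ | $(4+2\log_2d)^q$ |

### 3.2 Preliminaries

**Definition 1 (Toeplitz matrix and symbol).** A matrix $R$ is Toeplitz if $R_{ab}=R(a-b)$ depends only on the *lag* $a-b\in\{-(d-1),\dots,d-1\}^q$. Its symbol is
$$\sigma_R(\theta)=\sum_\tau R(\tau)e^{-\mathrm i\langle\theta,\tau\rangle},\qquad\theta\in\Theta.$$

The symbol of a symmetric Toeplitz matrix is real. Conversely, any $z:\Theta\to\mathbb R$ defines a symmetric Toeplitz matrix
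$$\operatorname{Toep}(z)_{ab}=\frac1{|\Theta|}\sum_{\theta\in\Theta}z(\theta)\cos\langle\theta,a-b\rangle .$$
For symmetric Toeplitz $R$ and every such $z$,

$$\operatorname{Toep}(\sigma_R)=R,\qquad\|\operatorname{Toep}(z)\|\le\max_\theta|z(\theta)|. \tag{2}$$

The first statement is Fourier inversion, since the lags are distinct modulo $2d$. The second follows from Parseval's identity and
$$y^\top\operatorname{Toep}(z)y=\frac1{|\Theta|}\sum_\theta z(\theta)\Big|\sum_ay_ae^{\mathrm i\langle\theta,a\rangle}\Big|^2 .$$

**Definition 2 (Bounded kurtosis).** A random vector $x$ with $\mathbb Exx^\top=T$ has kurtosis at most $\kappa$ if $\mathbb E\langle u,x\rangle^4\le\kappa(u^\top Tu)^2$ for all real $u$.

Centered Gaussian vectors satisfy this with $\kappa=3$.

**Definition 3 (Fixed-array estimator).** A fixed-array estimator of size $s$ chooses $S\subseteq\mathcal G$ with $|S|\le s$, possibly at random, before seeing any data. It then reads only the entries in $S$ of every sample.

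Success probabilities are taken over the array and the samples, for each fixed $T$. This is also the convention of Eldar et al. (2020) and Lawrence et al. (2020).

## 4 RANDOM-ARRAY TOEPLITZ ESTIMATION

This section constructs the array and the estimator and then states their guarantee. All proofs appear in the supplementary material.

### 4.1 Box Representation of the Symbol

By (2), it suffices to estimate the symbol uniformly on $\Theta$. We first write the symbol as a short sum of bilinear forms in unit vectors.

**Lemma 1.** *There is an explicit list of at most $\Lambda$ triples $(I_\beta,J_\beta,\gamma_\beta)$, where $I_\beta,J_\beta\subseteq\mathcal G$ are nonempty boxes, such that $\sum_\beta|\gamma_\beta|\le\Lambda$ and $\sum_\beta\gamma_\beta^2\le\Lambda$, and the matrix*
$$W=\sum_\beta\frac{\gamma_\beta}{\sqrt{|I_\beta||J_\beta|}}\,\mathbf 1_{I_\beta}\mathbf 1_{J_\beta}^\top$$
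*is symmetric and satisfies*
$$\sum_{a-b=\tau}W_{ab}=1\ \text{ for every lag }\tau,\qquad0\le W_{ab}\le\frac{2^q}{\omega(a-b)}.$$

Let $\Pi A$ be the Toeplitz matrix whose value at lag $\tau$ is $\sum_{a-b=\tau}W_{ab}A_{ab}$. For a box $I$, define the unit vector
$$u_{I,\theta}=|I|^{-1/2}\sum_{a\in I}e^{\mathrm i\langle\theta,a\rangle}e_a .$$

**Lemma 2.** *For symmetric $A$, the matrix $\Pi A$ is symmetric, and it equals $A$ if $A$ is Toeplitz. Moreover,*

$$\sigma_{\Pi A}(\theta)=\sum_\beta\gamma_\beta\,u_{I_\beta,\theta}^*A\,u_{J_\beta,\theta}, \tag{3}$$

*and we have $\|\Pi A\|\le\Lambda\|A\|$ and $\|\Pi A\|_F\le2^{q/2}\|A\|_F$.*

### 4.2 Random Probes

A *probe* of order $m$ draws, for each $\beta$, points $a_{\beta1},\dots,a_{\beta m}$ uniformly from $I_\beta$ and points $b_{\beta1},\dots,b_{\beta m}$ uniformly from $J_\beta$. All draws are independent. The probe defines a sampled version of (3):

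$$\Phi_\theta(A)=\sum_\beta\gamma_\beta\frac{\sqrt{|I_\beta||J_\beta|}}{m^2}\sum_{l,l'=1}^mA_{a_{\beta l},b_{\beta l'}}\cos\langle\theta,a_{\beta l}-b_{\beta l'}\rangle. \tag{4}$$

This is linear in $A$ and involves at most $2m\Lambda$ positions of the grid.

**Lemma 3.** *Fix $\theta\in\Theta$.*

*(a) For every fixed symmetric Toeplitz $R$,*
$$\mathbb E\big(\Phi_\theta(R)-\sigma_R(\theta)\big)^2\le\Lambda\left(\frac{\|R\|_F^2}{m^2}+\frac{2\|R\|^2}{m}\right).$$

*(b) Let $\bar T=n_0^{-1}\sum_{l=1}^{n_0}x_lx_l^\top$, where the $x_l$ are i.i.d., independent of the probe, and have second moment $T$ and kurtosis at most $\kappa$. Then*
$$\mathbb E\,\Phi_\theta(\bar T-T)^2\le\frac{\Lambda^2\kappa}{n_0}\left(\|T\|+\frac{\operatorname{tr}T}{m}\right)^2 .$$

Part (a) explains the square root. If $\|R\|_F\lesssim\sqrt k\|R\|$, the standard deviation is about $(\sqrt k/m+1/\sqrt m)\|R\|$. Once $m$ exceeds $\sqrt k$ by a polylogarithmic factor, we can therefore estimate $R$ to within half its norm.

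### 4.3 The RATE Algorithm

We apply this estimate repeatedly to the current residual. Between rounds, rank truncation keeps the Frobenius norm of the residual small. Given integers $m,t\ge1$ and a failure probability $\delta\in(0,1)$, set
$$r=\left\lfloor\frac{m^2}{48^2\,2^q\Lambda}\right\rfloor,$$
and let $g$ be the smallest odd integer that is at least $26\ln(2t|\Theta|/\delta)$.

**Algorithm 1 (RATE).**

1. Draw independent probes $\Phi^{j,i}$ of order $m$, for $j\in[t]$ and $i\in[g]$. Let $S$ be the set of all their points.
2. Form $g$ disjoint batches of $n_0=\lfloor n/g\rfloor$ samples. Let $\bar T_i$ be the empirical second-moment matrix of batch $i$. Only its entries in $S\times S$ are computed.
3. Set $Y_0=0$. For $j=1,\dots,t$, compute
$$X_j=\Pi\big([Y_{j-1}]_{2r}\big),\qquad z_j(\theta)=\operatorname*{median}_{i\in[g]}\Phi^{j,i}_\theta(\bar T_i-X_j),\qquad Y_j=X_j+\operatorname{Toep}(z_j).$$
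4. Output the symmetric Toeplitz matrix $\hat T=Y_t$.

This is a fixed-array estimator of size $s=2m\Lambda gt$. One fast Fourier transform evaluates (4) at all $\theta$, and each round needs one eigendecomposition. With $N=d^q$ and $q$ fixed, the cost is $O(ns^2+tN^3+tgN\log N)$ arithmetic operations.

### 4.4 Performance Guarantee

**Theorem 1.** *Let $T$ be any PSD Toeplitz matrix on $\mathcal G$. Let the samples be i.i.d. with second moment $T$ and kurtosis at most $\kappa$. If $m\ge1152\Lambda^3$ and $n\ge g$, then with probability at least $1-\delta$,*
$$\|\hat T-T\|\le2^{-t}\|T\|+18\sqrt{2^q\Lambda}\,\frac{\|T-[T]_r\|_F}{m}+9\Lambda\sqrt{\frac{\kappa g}{n}}\left(\|T\|+\frac{\operatorname{tr}T}{m}\right).$$

Choosing the parameters from the entry budget gives the following form. The algorithm does not need to know $k$.

**Corollary 1.** *Fix $q$ and $\kappa$, and let $\varepsilon,\delta\in(0,1/2)$. There is $\Gamma=\mathrm{polylog}(d/(\varepsilon\delta))$ with the following property. For all $k\ge1$, $s\ge\Gamma\sqrt k$ and $n\ge\Gamma$, RATE with at most $s$ entries per sample satisfies, with probability at least $1-\delta$,*

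$$\|\hat T-T\|\le\frac\varepsilon2\|T\|+\Gamma\left(\frac{\|T-[T]_k\|_F}{s}+\frac{\|T\|+\operatorname{tr}(T)/s}{\sqrt n}\right). \tag{5}$$

*In particular, if $T$ has rank at most $k$, then (1) holds once $n\ge4\Gamma^2(1+k/s)^2/\varepsilon^2$.*

Thus $\tilde O(\sqrt k)$ entries of $\tilde O(k/\varepsilon^2)$ samples suffice for every Toeplitz covariance matrix of rank $k$. With $\tilde O(k)$ entries, $\tilde O(1/\varepsilon^2)$ samples suffice.

The same conclusions hold for the nearly low-rank matrices of Eldar et al. (2020, Theorem 2.10). Their condition is
$$\big(\lambda_{k+1}(T)+\operatorname{tr}(T-[T]_k)/k\big)\operatorname{tr}T=O(\varepsilon^2\|T\|^2).$$
Since $\operatorname{tr}T\ge\|T\|$ and $\|T-[T]_k\|_F^2\le\lambda_{k+1}(T)\operatorname{tr}T$, it implies $\operatorname{tr}T=O(k\|T\|)$ and $\|T-[T]_k\|_F=O(\varepsilon\|T\|)$. These two bounds are all that (5) needs.

One can also drop the rank parameter. We always have $\|T-[T]_k\|_F\le\operatorname{tr}(T)/\sqrt{k+1}$. Take $k=\lfloor s^2/\Gamma^2\rfloor$ in (5), and let $k_{\rm eff}=\operatorname{tr}T/\|T\|$. Then (1) holds whenever $s\ge2\Gamma\sqrt{k_{\rm eff}/\varepsilon}$ and $n\ge16\Gamma^2(1+k_{\rm eff}/s)^2/\varepsilon^2$.

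## 5 OPTIMALITY OF RATE

In this section $q=1$ and the samples are Gaussian.

**Theorem 2.** *Let $1\le k\le d$, $s\ge1$ and $0<\varepsilon\le1/7$. Suppose that an estimator reads at most $s$ entries of each of $n$ samples, and achieves (1) with probability at least $2/3$ for every PSD Toeplitz $T$ of rank at most $k$.*

*(a) Even if the entries are chosen adaptively and differ between samples,*
$$n\ge\frac{\max\{1,k^2/s^2\}}{41\,\varepsilon^2}.$$

*(b) If the array is fixed, then $s\ge\sqrt{k/3}$, whatever the value of $n$.*

*(c) If the array is fixed, $k\ge2$, $d\ge50k^2$ and $s\le k/(60\ln k)$, then*
$$s^2\ln(20sn)\ge\frac k2\ln\frac dk .$$

Parts (a) and (b) match Corollary 1 up to logarithmic factors. Part (c) shows that some dependence on $d$ is unavoidable. If $s\le C\sqrt k$ and $k$ is large in terms of $C$, it forces $n\ge(d/k)^{1/(2C^2)}/(20s)$.

The remaining term of (5) is also necessary, even with unlimited samples.

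**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for $1\le s\le c\sqrt{d/\ln d}$. Consider any fixed-array estimator of size $s$, and give it the submatrix $T_{S,S}$ exactly. There is a PSD Toeplitz $T$ for which, with probability at least $0.4$,*
$$\|\hat T-T\|\ge\max\left\{\frac{\|T\|}7,\ \frac{c\,\|T-[T]_k\|_F}{s\sqrt{\ln d}}\right\}\quad\text{for all }k\ge1 .$$

## 6 CONCLUSION

We showed that a random array of $\tilde O(\sqrt k)$ entries estimates any Toeplitz covariance matrix of rank $k$ in polynomial time, with no condition on its frequencies. For linear arrays, we determined the tradeoff between entries and samples, and the approximation error, up to logarithmic factors.

Several questions remain. We have not determined the exact logarithmic factors, nor whether strictly $O(\sqrt k)$ entries suffice when $\mathrm{poly}(d)$ samples are allowed. Our array works with high probability for each $T$, and we do not know whether a single array of this size works for all $T$ at once. Finally, the algorithm of Musco and Sheth (2024) runs in time sublinear in $d$, while ours does not.

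## References

Cadzow, J. A. (1988). Signal enhancement: a composite property mapping algorithm. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 36(1).

Cai, D., Chen, X., Shao, X., and Wang, Y. (2026). Improved algorithms for learning Fourier-sparse signals. arXiv:2608.06385.

Cai, J.-F., Wang, T., and Wei, K. (2019). Fast and provable algorithms for spectrally sparse signal reconstruction via low-rank Hankel matrix completion. *Applied and Computational Harmonic Analysis*, 46(1).

Chen, X., Kane, D. M., Price, E., and Song, Z. (2016). Fourier-sparse interpolation without a frequency gap. In *FOCS*.

Eldar, Y. C., Li, J., Musco, C., and Musco, C. (2020). Sample efficient Toeplitz covariance estimation. In *SODA*. arXiv:1905.05643.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory*, 57(3).

Indyk, P. and Kapralov, M. (2014). Sample-optimal Fourier sampling in any constant dimension. In *FOCS*.

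Jain, P., Meka, R., and Dhillon, I. S. (2010). Guaranteed rank minimization via singular value projection. In *NeurIPS*.

Kapralov, M., Lawrence, H., Makarov, M., Musco, C., and Sheth, K. (2023). Toeplitz low-rank approximation with sublinear query complexity. In *SODA*. arXiv:2211.11328.

Lawrence, H., Li, J., Musco, C., and Musco, C. (2020). Low-rank Toeplitz matrix estimation via random ultra-sparse rulers. In *ICASSP*. arXiv:1911.08015.

Moffet, A. T. (1968). Minimum-redundancy linear arrays. *IEEE Transactions on Antennas and Propagation*, 16(2).

Musco, C. and Sheth, K. (2024). Sublinear time low-rank approximation of Toeplitz matrices. In *SODA*. arXiv:2404.13757.

Nakos, V., Song, Z., and Wang, Z. (2019). (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless. In *FOCS*.

Price, E. and Woodruff, D. P. (2011). $(1+\varepsilon)$-approximate sparse recovery. In *FOCS*.

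Qiao, H. and Pal, P. (2017). Gridless line spectrum estimation and low-rank Toeplitz matrix compression using structured samplers: A regularization-free approach. *IEEE Transactions on Signal Processing*, 65(9).

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434.

Zhang, R. (2026). Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501.

---

# Supplementary Material

## A PROOFS OF LEMMA 1 AND LEMMA 2

### A.1 Proof of Lemma 1

First let $q=1$. Let $h$ be the largest power of two with $h\le d$, so that $h>d/2$. Write $E_\ell=\{d-\ell+1,\dots,d\}$. The list consists of:

- the triple $([d],[d],d/h)$;
- the triple $([d-h],[d-h],-(d-h)/h)$, omitted if $d=h$;
- the *corner* triples $(E_\ell,[\ell],1/2)$ and $([\ell],E_\ell,1/2)$, for $\ell=1,2,4,\dots,h/2$.

There are at most $2+2\log_2h$ triples. We have $\sum|\gamma_\beta|\le3+\log_2h$ and $\sum\gamma_\beta^2\le5+\frac12\log_2h$. All three numbers are at most $4+2\log_2d$. The matrix $W$ is symmetric by construction.

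**Diagonal sums.** By symmetry, it suffices to consider a lag $\tau\ge0$. Put $w=d-\tau=\omega(\tau)\ge1$. The first two triples contribute
$$\frac{w-(w-h)_+}{h}=\min\{w/h,1\}.$$
Since $2\ell\le d$, the box $[\ell]\times E_\ell$ contains only negative lags, and $E_\ell\times[\ell]$ contains only positive lags. The latter box has $(\min\{w,2\ell-w\})_+$ entries at lag $\tau$. It therefore contributes
$$\frac{(\min\{w,2\ell-w\})_+}{2\ell}=\Big(1-\frac w{2\ell}\Big)_+-\Big(1-\frac w\ell\Big)_+ .$$
The sum over $\ell$ telescopes to $(1-w/h)_+$, so the total is $1$.

**Entrywise bounds.** The first two triples together put weight $0$ or $1/h$ on each entry. Hence $W\ge0$. An entry in no corner box has weight at most $1/h<2/d\le2/\omega(a-b)$.

Otherwise, let $\ell_0$ be the side of the smallest corner box that contains the entry. Its weight is at most
$$\frac1h+\sum_{\ell=\ell_0,2\ell_0,\dots,h/2}\frac1{2\ell}=\frac1{\ell_0}.$$
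Since $\omega(a-b)<2\ell_0$, this is at most $2/\omega(a-b)$.

**General $q$.** Take all $q$-tuples of the triples above, forming Cartesian products of the boxes and multiplying the coefficients. Then $W$ is the $q$-th Kronecker power of the one-dimensional matrix. Every quantity in the lemma factors over the coordinates, which proves the claim. ∎

### A.2 Proof of Lemma 2

The first two claims hold because $W$ is symmetric and has unit diagonal sums. By definition,
$$\sigma_{\Pi A}(\theta)=\sum_{a,b}W_{ab}A_{ab}e^{-\mathrm i\langle\theta,a-b\rangle}.$$
Expanding $W$ gives (3). Hence $|\sigma_{\Pi A}(\theta)|\le\Lambda\|A\|$, and (2) gives the spectral bound.

For the Frobenius bound, Jensen's inequality on each diagonal yields
$$\|\Pi A\|_F^2=\sum_\tau\omega(\tau)\Big(\sum_{a-b=\tau}W_{ab}A_{ab}\Big)^2\le\sum_{a,b}\omega(a-b)W_{ab}A_{ab}^2\le2^q\|A\|_F^2 .$$
This completes the proof. ∎

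## B PROOF OF LEMMA 3

Fix $\beta$ and drop it from the notation. Put $u=u_{I,\theta}$ and $v=u_{J,\theta}$, and define
$$\tilde u=\frac{\sqrt{|I|}}m\sum_{l=1}^me^{\mathrm i\langle\theta,a_l\rangle}e_{a_l},\qquad\tilde v=\frac{\sqrt{|J|}}m\sum_{l=1}^me^{\mathrm i\langle\theta,b_l\rangle}e_{b_l}.$$
The $\beta$-th term of (4) is $\gamma\operatorname{Re}(\tilde u^*A\tilde v)$.

The errors $\xi=\tilde u-u$ and $\zeta=\tilde v-v$ are independent and centered. They satisfy

$$\mathbb E\xi\xi^*=\frac1m\big(\operatorname{diag}(\mathbf 1_I)-uu^*\big)\preceq\frac{\mathrm{Id}}m,\qquad\mathbb E\zeta\zeta^*\preceq\frac{\mathrm{Id}}m. \tag{6}$$

**Proof of (a).** We have
$$\tilde u^*R\tilde v-u^*Rv=\xi^*Rv+u^*R\zeta+\xi^*R\zeta .$$
The three terms are centered and pairwise orthogonal in $L^2$, because $\xi$ and $\zeta$ are independent and centered. By (6), each of the first two has second moment at most $\|R\|^2/m$. For the third,
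$$\mathbb E|\xi^*R\zeta|^2\le\frac{\mathbb E\|R\zeta\|^2}m\le\frac{\|R\|_F^2}{m^2}.$$
Since $\Pi R=R$, identity (3) shows that $\Phi_\theta(R)-\sigma_R(\theta)$ is the real part of the $\gamma_\beta$-weighted sum of these errors. They are independent across $\beta$, and $\sum\gamma_\beta^2\le\Lambda$. This proves (a).

**Proof of (b).** For a complex vector $y=y_1+\mathrm iy_2$, we have $|y^*x|^2=\langle y_1,x\rangle^2+\langle y_2,x\rangle^2$. Minkowski's inequality and Definition 2 then give
$$(\mathbb E|y^*x|^4)^{1/2}\le\sqrt\kappa\,y^*Ty .$$
Given the probe, $\tilde u^*(\bar T-T)\tilde v$ is a centered average of $n_0$ independent copies of $(\tilde u^*x)(x^\top\tilde v)$. By Cauchy–Schwarz, its conditional second moment is at most
$$\frac\kappa{n_0}(\tilde u^*T\tilde u)(\tilde v^*T\tilde v).$$
The two factors are independent. By (6) and $T\succeq0$, each has mean at most $\|T\|+\operatorname{tr}(T)/m$. Summing over $\beta$ by Minkowski's inequality, with $\sum|\gamma_\beta|\le\Lambda$, proves (b). ∎

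## C PROOFS OF THEOREM 1 AND COROLLARY 1

Section C.1 controls rank truncation, and Section C.2 controls the medians. Section C.3 combines the two into a contraction.

### C.1 Rank Truncation

We include a proof of the following standard perturbation bound.

**Lemma 4.** *Let $Y$ be symmetric, $T\succeq0$, $\eta=\|Y-T\|$ and $L=[Y]_K$. Then*
$$\|T-L\|\le\lambda_{K+1}(T)+2\eta,\qquad\|T-L\|_F\le\|T-[T]_K\|_F+2\sqrt{2K}\,\eta .$$

*Proof.* The matrix $L$ is a best rank-$K$ approximation of $Y$ in both norms. Hence
$$\|Y-L\|\le\|Y-[T]_K\|\le\eta+\lambda_{K+1}(T),$$
which gives the first bound.

For the second, put $a=\|T-L\|_F$ and $b=\|T-[T]_K\|_F$. Expanding $\|Y-L\|_F^2\le\|Y-[T]_K\|_F^2$ gives
$$a^2-b^2\le2\langle Y-T,\,L-[T]_K\rangle\le2\eta\sqrt{2K}\,\|L-[T]_K\|_F\le2\eta\sqrt{2K}\,(a+b).$$
The middle step uses that $L-[T]_K$ has rank at most $2K$. If $a+b=0$ there is nothing to prove. Otherwise, divide by $a+b$. ∎

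### C.2 Accuracy of the Medians

Let $R_j=T-X_j$, which is symmetric and Toeplitz. Define
$$\mu_j=\sqrt\Lambda\left(\frac{\|R_j\|_F}m+\sqrt{\frac2m}\,\|R_j\|\right),\qquad\nu=\Lambda\sqrt{\frac\kappa{n_0}}\left(\|T\|+\frac{\operatorname{tr}T}m\right).$$
Fix $j$ and $\theta$. By linearity,
$$\Phi^{j,i}_\theta(\bar T_i-X_j)-\sigma_{R_j}(\theta)=U_i+V_i,$$
where
$$U_i=\Phi^{j,i}_\theta(R_j)-\sigma_{R_j}(\theta),\qquad V_i=\Phi^{j,i}_\theta(\bar T_i-T).$$
We treat the two sequences separately, which allows the samples to be reused in every round.

Condition on all samples and on the probes of earlier rounds. This fixes $R_j$ and leaves the probes of round $j$ independent. Thus $U_1,\dots,U_g$ are conditionally independent. By Lemma 3(a) and Markov's inequality, each event $|U_i|>3\mu_j$ has conditional probability at most $1/9$.

The variable $V_i$ depends only on batch $i$ and probe $(j,i)$. Thus $V_1,\dots,V_g$ are independent without any conditioning. By Lemma 3(b), each event $|V_i|>3\nu$ has probability at most $1/9$.

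For either sequence, Hoeffding's inequality shows that at least $g/4$ of these events occur with probability at most
$$\exp\big(-2g(1/4-1/9)^2\big)\le e^{-g/26}.$$
If this happens for neither sequence, then more than half of the indices satisfy $|U_i+V_i|\le3\mu_j+3\nu$. In that case $|z_j(\theta)-\sigma_{R_j}(\theta)|\le3\mu_j+3\nu$.

A union bound over $j$ and $\theta$ gives failure probability at most $2t|\Theta|e^{-g/26}\le\delta$. By (2), we have $Y_j-T=\operatorname{Toep}(z_j-\sigma_{R_j})$. Therefore, with probability at least $1-\delta$,

$$\eta_j:=\|Y_j-T\|\le3\mu_j+3\nu\quad\text{for all }j\in[t]. \tag{7}$$

### C.3 Proof of Theorem 1

Assume (7), and note that $\eta_0=\|T\|$. Put $\Delta=\|T-[T]_r\|_F$ and $\rho=\sqrt{2^q\Lambda}/m$. The definition of $r$ says that
$$r\le(48\rho)^{-2}<r+1 .$$
Each of $\lambda_{r+1}(T),\dots,\lambda_{2r+1}(T)$ is at least $\lambda_{2r+1}(T)$. Hence
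$$\lambda_{2r+1}(T)\le\frac\Delta{\sqrt{r+1}}\le48\rho\Delta .$$

Since $\Pi T=T$, we have $R_j=\Pi(T-[Y_{j-1}]_{2r})$. Lemma 2 and Lemma 4 with $K=2r$ give
$$\|R_j\|_F\le2^{q/2}\big(\Delta+4\sqrt r\,\eta_{j-1}\big),\qquad\|R_j\|\le\Lambda\big(48\rho\Delta+2\eta_{j-1}\big).$$
The assumption $m\ge1152\Lambda^3$ implies $3\Lambda\sqrt{2\Lambda/m}\le1/8$. We also have $12\rho\sqrt r\le1/4$. It follows that
$$3\mu_j\le3\rho\Delta+12\rho\sqrt r\,\eta_{j-1}+\tfrac18\big(48\rho\Delta+2\eta_{j-1}\big)\le\tfrac12\eta_{j-1}+9\rho\Delta .$$
By (7), $\eta_j\le\frac12\eta_{j-1}+9\rho\Delta+3\nu$. Iterating gives
$$\eta_t\le2^{-t}\|T\|+18\rho\Delta+6\nu .$$
The theorem follows because $n_0\ge n/(2g)$ and $6\sqrt2<9$. ∎

### C.4 Proof of Corollary 1

Take $t=\lceil\log_2(2/\varepsilon)\rceil$ and $m=\lfloor s/(2\Lambda gt)\rfloor$. The array then has at most $s$ points. The numbers $\Lambda$, $g$ and $t$ are polylogarithmic in $d/(\varepsilon\delta)$. For a sufficiently large polylogarithmic $\Gamma$, the hypotheses therefore imply
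$$n\ge g,\qquad m\ge\frac s{4\Lambda gt}\ge\max\big\{1152\Lambda^3,\ 48\sqrt{2^q\Lambda k}\big\}.$$
In particular $r\ge k$, so Theorem 1 gives (5). If $T$ has rank at most $k$, then $T=[T]_k$ and $\operatorname{tr}T\le k\|T\|$, which gives the last claim. ∎

## D PROOFS OF THEOREM 2 AND THEOREM 3

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the formula

$$\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma')\big)=\frac12\sum_l\big(y_l-\ln(1+y_l)\big), \tag{8}$$

where the $y_l$ are the eigenvalues of $\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}$.

Let $P\in\{0,1\}^{d\times k}$ have $P_{aj}=1$ exactly when $a\equiv j\pmod k$. For a PSD circulant $k\times k$ matrix $C$, the matrix $PCP^\top$ is PSD and Toeplitz, with rank at most $k$. The matrix $P^\top P$ is diagonal, with entries $\lfloor d/k\rfloor$ or $\lceil d/k\rceil$. Put $T_0=PP^\top$, so that $\|T_0\|\le2\lfloor d/k\rfloor$.

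### D.1 Proof of Theorem 2(a)

Let $\alpha=6\varepsilon\le1$ and $T_1=P(\mathrm{Id}+\frac\alpha k\mathbf 1\mathbf 1^\top)P^\top$. Then $\|T_1-T_0\|=\alpha d/k$ and $\|T_0\|+\|T_1\|\le5d/k$. No output satisfies (1) for both matrices. Hence the two output distributions are at total variation distance at least $1/3$.

Under either hypothesis a sample has the form $Pz$, where $z\in\mathbb R^k$ has exchangeable coordinates. The estimator sees at most $s'=\min\{s,k\}$ coordinates of each $z$. By exchangeability, the conditional law of a new coordinate given the revealed values does not depend on the positions chosen. We can therefore simulate any adaptive estimator from the first $s'$ coordinates of each $z$, answering each new residue class with the next unused coordinate.

Put $y=\alpha s'/k$. By (8), the divergence between the two laws of these coordinates is
$$\frac n2\big(y-\ln(1+y)\big)\le\frac{ny^2}4 .$$
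Pinsker's inequality forces $ny^2/4\ge2/9$. Thus $n\ge2k^2/(81\varepsilon^2s'^2)$, which implies the claim. ∎

### D.2 Proof of Theorem 2(b)

The claim is trivial for $k\le3$. For an integer $1\le\tau<k/2$, let $C_\tau$ be the $k\times k$ circulant matrix with ones at lags $\pm\tau$ and zeros elsewhere. Its norm is $2$, so $T^{(\tau)}=P(\mathrm{Id}+C_\tau/2)P^\top$ is PSD. Moreover,
$$\|T^{(\tau)}-T_0\|\ge\lfloor d/k\rfloor,\qquad\|T_0\|+\|T^{(\tau)}\|\le6\lfloor d/k\rfloor .$$
Hence no output satisfies (1) for both matrices.

The observations have the same law under the two matrices unless two points of $S$ differ by $\pm\tau$ modulo $k$. This event must therefore have probability at least $1/3$ for every $\tau$. Each pair of points accounts for at most one $\tau$, so
$$\binom s2\ge\frac13\left\lfloor\frac{k-1}2\right\rfloor\ge\frac{k-2}6 .$$
Thus $s^2\ge s+(k-2)/3\ge k/3$. ∎

### D.3 Proof of Theorem 2(c)

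The hypotheses imply $k\ge60\ln2>41$. Put $\ell=\lfloor k/2\rfloor\ge k/3$. Draw $f_1,\dots,f_\ell$ independently and uniformly from $\mathbb Z_d$, and let
$$(T_f)_{ab}=\frac1\ell\sum_{j=1}^\ell\cos\frac{2\pi f_j(a-b)}d .$$
This matrix is PSD and Toeplitz, with unit diagonal and rank at most $k$. By averaging, we may fix the array $S$ and the estimator's other random choices so that it succeeds with probability at least $2/3$ over $f$ and the samples. We may also assume $|S|=s$.

**The matrices are far apart.** Call $f$ *simple* if the $2\ell$ residues $\pm f_j$ are distinct. This fails with probability at most $(\ell^2+\ell)/d\le0.01$.

For simple $f$, the matrix $T_f$ is $d/(2\ell)$ times the projection onto the corresponding $2\ell$ discrete Fourier vectors. Two distinct such matrices are at distance $d/(2\ell)$, which equals their norm. Each arises from $2^\ell\ell!\le k^\ell$ tuples. Hence, for any fixed output, the probability that $f$ is simple and (1) holds is at most $(k/d)^\ell$.

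**The observed covariance is well conditioned.** We use the matrix Chernoff bound (Tropp, 2012). It states that if $M_j$ are independent PSD $s\times s$ matrices with $\|M_j\|\le B$ and $\sum_j\mathbb EM_j=\mu\,\mathrm{Id}$, then
$$\Pr\Big[\lambda_{\min}\Big(\sum_jM_j\Big)\le\mu/2\Big]\le s\,e^{-\mu/(8B)} .$$
The matrix $\Sigma_f=(T_f)_{S,S}$ is an average of $\ell$ independent PSD matrices, each with trace $s$ and mean $\mathrm{Id}$. So $\Sigma_f\succeq\mathrm{Id}/2$, except with probability at most $se^{-\ell/(8s)}\le k^{-3/2}\le0.01$.

**Few observed laws can be distinguished.** The entries of $\Sigma_f$ above the diagonal lie in $[-1,1]^{\binom s2}$. Partition this cube into at most $(20sn)^{s^2/2}$ cells of side $1/(10sn)$. In each cell that contains some $\Sigma_f\succeq\mathrm{Id}/2$, choose one such matrix $\Sigma'$ as a representative.

If $\Sigma_f$ lies in the cell of $\Sigma'$, then $\|\Sigma_f-\Sigma'\|_F\le1/(10n)$. The eigenvalues in (8) then satisfy $\sum_ly_l^2\le1/(25n^2)$. Since $y-\ln(1+y)\le y^2$ for $|y|\le1/2$, the laws of $n$ samples have divergence at most $1/50$. Their total variation distance is thus at most $0.1$.

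Replace the data by data drawn from the representative, and take a union bound over representatives. For each fixed representative, the law of the output does not depend on $f$. Therefore
$$\frac23\le0.01+0.01+0.1+(20sn)^{s^2/2}(k/d)^\ell .$$
The last term must be at least $1/2$. Taking logarithms,
$$s^2\ln(20sn)\ge2\ell\ln\frac dk-2\ln2\ge(k-2)\ln\frac dk\ge\frac k2\ln\frac dk .$$
This completes the proof. ∎

### D.4 Proof of Theorem 3

We hide a spike in a Gaussian background, as in lower bounds for sparse recovery (Price and Woodruff, 2011). Set
$$v=\big(8d\ln(400d)\big)^{-1/2},\qquad\alpha=\frac v{2s},\qquad H=\alpha(d-1).$$
Then $\alpha\le1$. If $c$ is small enough, the bound on $s$ gives $H\ge4$.

Let $Z$ be a symmetric Toeplitz matrix with zero diagonal and independent $\mathcal N(0,v^2)$ values at lags $1,\dots,d-1$. Let $b$ be an independent uniform bit, and set
$$T=2\,\mathrm{Id}+Z+b\,\alpha(\mathbf 1\mathbf 1^\top-\mathrm{Id}).$$
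Each $\sigma_Z(\theta)$ is a centered Gaussian with variance at most $4dv^2$. By (2) and a union bound over $\Theta$, we have $\|Z\|\le1$ with probability at least $0.99$. On this event $T$ is PSD, and for every $k\ge1$,

$$\|T\|\le3+H\le\frac{7H}4,\qquad\|T-[T]_k\|_F\le\|T-b\alpha\mathbf 1\mathbf 1^\top\|_F\le3\sqrt d. \tag{9}$$

On inputs for which the estimator is undefined, let it output zero.

Given $S$, the submatrix $T_{S,S}$ reveals at most $s^2/2$ independent $\mathcal N(b\alpha,v^2)$ variables. The divergence between the cases $b=0$ and $b=1$ is at most $s^2\alpha^2/(4v^2)=1/16$. By Pinsker's inequality, no test recovers $b$ with probability above $0.59$.

Now suppose that $\|Z\|\le1$ and $\|\hat T-T\|<H/4$. Then
$$\left|\frac{\mathbf 1^\top\hat T\mathbf 1}d-2-bH\right|<1+\frac H4\le\frac H2,$$
so thresholding $\mathbf 1^\top\hat T\mathbf 1/d$ recovers $b$. Consequently, with probability at least $0.99-0.59=0.4$, we have both $\|Z\|\le1$ and $\|\hat T-T\|\ge H/4$.

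By averaging, there is a fixed pair $(Z,b)$ with $\|Z\|\le1$ for which $\|\hat T-T\|\ge H/4$ with probability at least $0.4$. Since $H$ is at least an absolute constant times $\sqrt d/(s\sqrt{\ln d})$, the bounds in (9) give the theorem. ∎
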